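# Limits of Cross-Entropy Minimization for the Yarowsky Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Variants of the Yarowsky algorithm are known to reduce an upper-bound on a cross-entropy, and (Haffari and Sarkar 2007) showed that every Bregman distance defines such a cross-entropy. We determine how closely a polynomial-time algorithm can minimize the cross-entropy itself. Suppose there are two labels, each instance has $m$ features, and each feature occurs in at most $\Delta$ instances. For large $\Delta$, the best approximation ratio is $\Theta(m)$ for the squared distance, and $(\frac12+o(1))\log_2\Delta$ for the KL-divergence with even $m$. No other Bregman distance removes the difficulty: on data with $m,\Delta\le D$, every one has ratio $\Omega(\sqrt{\log D})$. This bound is tight, and is attained by the distance generated by the Gaussian isoperimetric function. The lower bounds assume P ≠ NP and the Unique Games Conjecture.

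## 1 Introduction

This paper concerns the optimization problem behind rule-based bootstrapping. The algorithm of (Yarowsky 1995) starts from some labeled seeds and alternates between scoring rules and relabeling the data. (Abney 2004) proposed the cross-entropy between labels and predictions as its objective. (Haffari and Sarkar 2007) defined a cross-entropy $l_\psi$ for every strictly convex function $\psi$, and proved that the DL-1 variant reduces an upper-bound on $l_{t^2}$. Later, (Whitney and Sarkar 2012) gave a variant with a graph propagation objective. These analyses do not say how close one can get to the minimum of $l_\psi$, or whether another upper-bound, algorithm or $\psi$ would do better.

We answer these questions for two labels and the prediction rule of DL-1. In Section 2 we attach two functions $A$ and $B$ to each $\psi$, and observe that the known upper-bound can be loose by a factor of order $A(m)B(\Delta)$. Section 3 gives an algorithm with ratio $O(A(m)+B(\Delta))$ under a regularity condition. Section 4 constructs data sets on which each term is unavoidable. In Section 5 we derive the results for specific distances and prove the main result, Theorem 9: the two terms cannot both be small, and the best possible ratio over all $\psi$ is $\Theta(\sqrt{\log D})$.

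The closest earlier work is on hypergraph cuts. If every rule score is 0 or 1, the unlabeled part of $l_\psi$ is a cardinality-based cut function (Veldt et al. 2022). (Adriaens et al. 2024) give tight Unique Games hardness for such cuts; see also (Ene et al. 2013). Our term $A(m)$ corresponds to their ratio. What we add for this term is hardness with real-valued scores and with $\Delta$ polynomial in $m$, which the main result needs. To our knowledge the term $B(\Delta)$, its sharp constant, and the trade-off between the two terms are new.

Statements that bound an approximation ratio from below assume P ≠ NP and the Unique Games Conjecture (Khot 2002). The conjecture enters only through the hardness of Max-Cut quoted in Appendix A. A proof of it has been released as a preprint (OpenAI 2026), and given that result only P ≠ NP is needed.

## 2 The Bootstrapping Problem

A data set consists of instances $X$, features $F$, and seeds $\Lambda\subseteq X$ with fixed labels in $\{0,1\}$. Instance $x$ has a set $F_x$ of exactly $m\ge2$ features, and different instances may have the same set. Each feature occurs in at most $\Delta$ instances, where $\Delta\ge2$.

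A *solution* gives every instance a label $y_x$, agreeing with the seeds, and every feature a score $\theta_f\in[0,1]$ for label 1. The prediction for $x$ is $\pi_x=\frac1m\sum_{f\in F_x}\theta_f$.

### 2.1 The Objective Function

Let $\psi$ be continuous and strictly convex on $[0,1]$ and differentiable on $(0,1)$. Its binary entropy is $h(a)=-\psi(a)-\psi(1-a)$. We shift and scale $\psi$ so that $h(0)=h(1)=0$ and $h(\frac12)=1$.

The $\psi$-cross entropy between distributions giving label 1 probabilities $p$ and $a$ is $h(a)+h'(a)(p-a)$. So an instance whose prediction puts mass $a$ on the wrong label pays

$$\ell(a)=h(a)-ah'(a).$$

This is the usual form of a proper loss (Buja et al. 2005). We define it at the endpoints by limits, allowing $\ell(1)=\infty$. It is continuous and strictly increasing, with $\ell(0)=0$ and $\ell(\frac12)=1$. Since $h$ lies below its tangents, for $0<p<1$ we have

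$$p\,\ell(1-a)+(1-p)\,\ell(a)\ge h(p),\quad\text{with equality at }a=p. \tag{1}$$

The objective function and its surrogate are

$$l_\psi(y,\theta)=\sum_x\ell(|y_x-\pi_x|),\qquad K_\psi(y,\theta)=\sum_x\sum_{f\in F_x}\ell(|y_x-\theta_f|).$$

With our normalization a perfect fit has value zero. Leaving an instance unlabeled costs the average of its two possible losses, so it never helps and we omit that option.

Let $\rho_\psi(m,\Delta)$ be the infimum of all $\rho$ for which a deterministic polynomial-time algorithm always finds a solution of value at most $\rho\cdot\min l_\psi$.

### 2.2 Two Measures of a Bregman Distance

For real $n>1$ define

$$A(n)=\frac{2}{n\,\ell(1/n)},\qquad B(n)=n\,h(1/n).$$

Thus $A(m)$ is large when one wrong feature out of $m$ is disproportionately cheap. By (1), $B(\Delta)$ is the least total loss of $\Delta$ instances that share a prediction when one of them has the opposite label. Differentiating gives the identity behind the main result:

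$$B'(n)=\ell(1/n)=\frac{2}{nA(n)}. \tag{2}$$

Call $\psi$ *regular* if $\ell$ is strictly convex and $\ell(2a)=O(\ell(a))$ for $a\le\frac14$. Convexity of $\ell$ is what gives the upper-bound $l_\psi\le\frac1mK_\psi$. Both standard choices are regular:

| $\psi$, before normalization | $\ell(a)$ | $A(m)$ | $B(\Delta)$ |
|---|---|---|---|
| $t^2$ | $4a^2$ | $m/2$ | $4(1-1/\Delta)$ |
| $t\log t$ | $-\log_2(1-a)$ | at most $2\ln2$ | $\log_2\Delta+O(1)$ |

For regular $\psi$, the function $A$ is increasing, $A(2)=1$, and $A(m)\le m^{O(1)}$. By (2), $B$ is then a concave function of $\ln n$, with $B(1)=0$ and $B(2)=2$. Hence, for $n\ge2$ and $0<\delta<1$,

$$B(n)=O(\log n),\qquad B(4n)\le B(n)+3,\qquad B(n^{1-\delta})\ge(1-\delta)B(n). \tag{3}$$

The surrogate can be loose by the product of the two measures. Take $\Delta$ seeds, exactly one labeled 1, that share one feature and have all other features private. Then $\min l_\psi\le\ell(1/m)$, while $\min\frac1mK_\psi=B(\Delta)/m$. The quotient is at least $A(m)B(\Delta)/2$.

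## 3 The Threshold-and-Smooth Algorithm

In this section $\psi$ is regular. Let $\lambda$ be a subgradient of $\ell$ at $\frac12$. Strict convexity gives $\lambda>2$. With $a_0=\frac12-\frac1\lambda>0$, the tangent inequality reads

$$\lambda(a-a_0)_+\le\ell(a). \tag{4}$$

Fix $0<\delta\le a_0/4$, let $C_1$ be a Lipschitz constant of $\ell$ on $[0,1-\frac34\delta]$, and put $N=4\Delta$. For $z\in[0,1]^F$, and $y\in[0,1]^X$ agreeing with the seeds, define $b_x=\frac1m\sum_{f\in F_x}|y_x-z_f|$ and

$$Q(y,z)=\frac\lambda2\Big[C_1\sum_{x\in X}b_x+B(N)\sum_{x\in\Lambda}(b_x+\delta-a_0)_+\Big].$$

Minimizing $Q$ is a linear program. Its real constants can be replaced by rational ones with arbitrarily small effect on the ratio. Algorithm 1 applies the standard threshold rounding for cuts, and then smooths only the features of badly misclassified seeds.

---

**Algorithm 1** Threshold-and-Smooth

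1. Find $(y,z)$ minimizing $Q$.
2. For a threshold $\tau\in[a_0,1-a_0]$, set $\hat z_f=1$ if $z_f>\tau$, and $\hat z_f=0$ otherwise. Let $\hat y_x$ be the given label for a seed, and a majority value of $\hat z$ on $F_x$ for any other instance.
3. Let $\hat b_x$ be the fraction of $F_x$ on which $\hat z_f\ne\hat y_x$. Let $Z$ be the set of seeds with $\hat b_x>1-\delta$.
4. Among the at most $|F|+1$ outcomes of steps 2 and 3, keep one minimizing $C_1\sum_x\hat b_x+B(N)|Z|$.
5. If $f$ occurs in $n_f$ members of $Z$, set $e_f=n_f/N$ and $\theta_f=|\hat z_f-e_f|$. Return $(\hat y,\theta)$.

---

### 3.1 Analysis of the Algorithm

**Lemma 1** *The output satisfies $l_\psi(\hat y,\theta)\le\min Q$.*

**Proof** Note that $e_f\le\frac14$. Let $x\notin Z$, so that $\hat b_x\le1-\delta$. Its error $|\hat y_x-\pi_x|$ is at most $\hat b_x+e$, where $e$ is $\frac1m$ times the sum of $e_f$ over the features of $x$ with $\hat z_f=\hat y_x$. Since $e\le(1-\hat b_x)/4$, we have $\hat b_x+e\le1-\frac34\delta$. The loss of $x$ is therefore at most

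$$C_1\hat b_x+\ell(e)\le C_1\hat b_x+\frac1m\sum_{f\in F_x}\ell(e_f).$$

For $x\in Z$ each feature errs by at most $1-e_f$, so the loss is at most $\frac1m\sum_{f\in F_x}\ell(1-e_f)$.

Collect the terms belonging to one feature. They vanish if $n_f=0$. Otherwise, by (1) and concavity of $h$, they total at most

$$\frac1m\big[n_f\ell(1-e_f)+(N-n_f)\ell(e_f)\big]=\frac Nm\,h(n_f/N)\le\frac{n_f}{m}B(N).$$

As $\sum_fn_f=m|Z|$, we obtain $l_\psi(\hat y,\theta)\le C_1\sum_x\hat b_x+B(N)|Z|$.

Now draw $\tau$ uniformly, so that its density is $\lambda/2$. Thresholding $y_x$ at $\tau$ would give expected disagreement at most $\frac\lambda2b_x$, and the majority label is no worse. Thus $\mathbb E\,\hat b_x\le\frac\lambda2b_x$. If a seed labeled 0 is in $Z$, then $b_x\ge(1-\delta)\tau\ge\tau-\delta$. This has probability at most $\frac\lambda2(b_x+\delta-a_0)_+$, and label 1 is symmetric. So the quantity minimized in step 4 has expectation at most $Q(y,z)$. ∎

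**Theorem 2** *For regular $\psi$ and $\gamma>0$ there is $C=C(\psi,\gamma)$ such that, for all $m$ and $\Delta$,*

$$\rho_\psi(m,\Delta)\le(\tfrac12+\gamma)B(\Delta)+C\,A(m).$$

**Proof** Let $(y,\theta)$ minimize $l_\psi$, and write $a_x=|y_x-\pi_x|$. Obtain $z$ from $\theta$ by moving scores below $\delta$ to 0 and scores above $1-\delta$ to 1. We bound the two sums in $Q(y,z)$.

Suppose $j$ features of $x$ have $z_f\ne y_x$. Then $b_x\le j/m$ and $a_x\ge j\delta/m$. Regularity gives a constant $C_2=C_2(\psi,\delta)$ with

$$\ell(a_x)\ge j\,\ell(\delta/m)\ge\frac{j\,\ell(1/m)}{C_2}\ge\frac{2b_x}{C_2A(m)}.$$

Next, $b_x\le a_x+\delta$. So $\lambda(b_x+\delta-a_0)_+$ is zero if $a_x\le a_0/2$. Otherwise, by (4), it is at most

$$\ell(a_x)+2\lambda\delta\le\Big(1+\frac{2\lambda\delta}{\ell(a_0/2)}\Big)\ell(a_x).$$

For small enough $\delta$, it follows that $Q(y,z)\le[(\frac12+\gamma)B(4\Delta)+O(A(m))]\min l_\psi$. Lemma 1, (3) and $A(m)\ge1$ finish the proof. ∎

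## 4 Hard Data Sets

In this section $\psi$ is arbitrary and $k=\lfloor m/2\rfloor$, so that $\frac13\le k/m\le\frac12$. The letter $c\ge1$ denotes a sufficiently large absolute constant.

Both constructions start from one search problem. Let $G$ be a loopless multigraph whose vertex set $U$ is partitioned into pairs $\{p,\bar p\}$. For $s:U\to\{0,1\}$, let $\mathrm{cut}(s)$ count the edges whose ends get different values. Let $\mathrm{split}(s)$ count the vertices $p$ with $s(p)\ne s(\bar p)$.

The input to $\mathrm{SPLIT}(q)$ is such a graph and a positive integer $M$. It is promised that some $s^*$ splits every pair and has $\mathrm{cut}(s^*)\le M|U|/q$. The task is to find any $s$ with

$$M\,\mathrm{split}(s)-\mathrm{cut}(s)>M|U|/q. \tag{5}$$

**Lemma 3** *There is an absolute constant $c_0$ such that, for every integer $q\ge3$, no polynomial-time algorithm solves $\mathrm{SPLIT}(q)$, even when $M$ and all degrees are at most $q^{c_0}$.*

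**Proof** See Appendix A.

### 4.1 Building Data from Tests

We describe a data set by *nodes* and *tests*. A node $p$ stands for a block of $m$ features $(p,i)$, $i\in\mathbb Z_m$. A test is a tuple $(p_0,\dots,p_{m-1})$ of nodes, with repetitions allowed. It stands for the $m$ instances

$$\{(p_i,\,i+j):i\in\mathbb Z_m\},\qquad j\in\mathbb Z_m.$$

These instances are unlabeled if the test is *free*, and are seeds if the test is *marked* with a label. The *cost* of a test is the average loss of its instances, so the total cost is $l_\psi/m$. The *load* of a node is the number of test positions it fills. It equals the number of instances containing any one of its features.

Write $\langle p,p'\rangle$ for the test with $k$ copies of $p$ followed by $m-k$ copies of $p'$. A free test $\langle p,p\rangle$ is an *anchor* of $p$.

A Boolean assignment to the nodes gives a solution by copying each value to its block and labeling free instances by majority. A test with a fraction $a$ of ones then costs $\ell(\min\{a,1-a\})\le1$ if it is free, and $\ell(|j-a|)$ if it is marked $j$.

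Conversely, given any solution, let $s(p)$ be a bit nearest to the mean score in block $p$, and let $\alpha_p$ be the distance to that bit. We call $s$ the *decoded* assignment. An anchor of $p$ costs at least $\ell(\alpha_p)$. If a test has a fraction $a$ of ones under $s$, the triangle inequality, averaged over its instances $x$, gives

$$\frac1m\sum_x|\pi_x-a|\le\frac1m\sum_i\alpha_{p_i}. \tag{6}$$

Say that $s$ *violates* a free test if $a\in\{k/m,1-k/m\}$, and a test marked $j$ if $a=1-j$.

**Lemma 4** *For $0<\gamma<1$ there is an integer $C=C(\psi,\gamma)$ with the following property. Take tests with all loads at most $w$, and add $Cw$ anchors to every node. In any solution, these tests and anchors together cost at least $(1-\gamma)\ell(k/m)$ times the number of tests violated by the decoded assignment.*

**Proof** Choose $\eta\in(0,\frac13)$ with $(1-\eta)\ell(a-\eta)\ge(1-\gamma)\ell(a)$ for all $a\in[\frac13,\frac12]$, and let $C=\lceil1/\ell(\eta^2)\rceil$.

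If $\alpha_p>\eta^2$, the anchors of $p$ cost at least $w$. This pays one unit for every original test containing $p$. Consider a violated test with no such node. By (6) and Markov's inequality, at least a fraction $1-\eta$ of its instances have $|\pi_x-a|\le\eta$. Each of these loses at least $\ell(k/m-\eta)$. ∎

### 4.2 Features with Many Instances

In the first construction every unsplit pair contradicts a seed, and anchors make it expensive to repair this by smoothing.

**Lemma 5** *Let $\kappa=1$ if $\ell$ is convex, and $\kappa=1/m$ otherwise. There is $C=C(\psi)$ such that, for all integers $m,r,N\ge2$ and $\Delta\ge CN(mr)^c$,*

$$\rho_\psi(m,\Delta)\ge\Big(1-\frac1r\Big)\frac{\min\{r,\ \kappa B(N)\}}{\ell(k/m)+\ell(1-k/m)+1/r}.$$

**Proof** Put $J=\lceil r/\ell(\frac13)\rceil$ and $q=2Jr$. Given an input of $\mathrm{SPLIT}(q)$ as in Lemma 3, use $U$ as the node set and create:

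1. $J$ free tests $\langle p,p'\rangle$ for each edge $pp'$, with the anchors that Lemma 4 prescribes for these tests at $\gamma=\frac12$;
2. for each pair, $M$ copies of $\langle p,\bar p\rangle$ marked 0 and $M$ copies marked 1;
3. $M(N-1)$ further anchors for each node.

All loads are at most $CN(mr)^c$. Under $s^*$ the first group costs at most $JM|U|/q=M|U|/(2r)$. So the optimal cost is at most

$$\frac{M|U|}{2}\Big[\ell(k/m)+\ell(1-k/m)+\frac1r\Big]. \tag{7}$$

Now take any solution and decode it to $s$. By Lemma 4 the first group costs at least $\frac r2\mathrm{cut}(s)$.

Suppose $s(p)=s(\bar p)=j$, and let $\alpha=\max\{\alpha_p,\alpha_{\bar p}\}$. By (6), the instances of $\langle p,\bar p\rangle$ marked $1-j$ have average error at least $1-\alpha$. That test therefore costs at least $\kappa\ell(1-\alpha)$. For convex $\ell$ this is Jensen's inequality, and in general it follows by keeping only the worst of the $m$ instances. By (1), the pair's tests in the second and third groups cost at least

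$$\kappa M\big[\ell(1-\alpha)+(N-1)\ell(\alpha)\big]\ge\kappa MB(N).$$

With $b=\min\{r,\kappa B(N)\}$, the total cost is thus at least

$$\frac b2\big[M|U|-M\,\mathrm{split}(s)+\mathrm{cut}(s)\big].$$

If $s$ fails (5), this is at least $\frac b2M|U|(1-\frac1r)$. Comparing with (7), an algorithm with a smaller ratio than claimed would solve $\mathrm{SPLIT}(q)$. ∎

### 4.3 Instances with Many Features

The second construction has layers running from seeds labeled 0 to seeds labeled 1. The hidden assignment $s^*$ allows the label to change through instances with a single dissenting feature. A solution that does not reveal an answer to SPLIT must instead pay for instances with $k$ dissenting features.

**Lemma 6** *For $0<\gamma<1$ there is $C=C(\psi,\gamma)$ such that, for all integers $m,r\ge2$ and $\Delta\ge C(mr)^c$,*

$$\rho_\psi(m,\Delta)\ge(1-\gamma)\Big(1-\frac1r\Big)\frac{\ell(k/m)}{k\,\ell(1/m)+1/r}.$$

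**Proof** Put $d=\lceil\log_2m\rceil$, $T=1+\lceil2^d\ln(2r)\rceil$ and $q=2rkdT$. Take an input of $\mathrm{SPLIT}(q)$ as in Lemma 3, and let $\Omega$ be the set of $T\times d$ matrices with entries in $U$. For $S\subseteq\{1,\dots,d\}$, let $\omega^{t,S}$ be $\omega$ with each entry $(t,i)$, $i\in S$, replaced by its partner. Fix $k$ distinct such sets $S_1,\dots,S_k$.

The nodes are $(t,\omega)$ for $0\le t\le T$ and $\omega\in\Omega$. A *line* at level $t\ge1$ consists of the $|U|$ nodes $(t,\omega)$ obtained by varying one entry of row $t$ and fixing all other entries. We identify each line with $U$. There are $dT|\Omega|/|U|$ lines. Create:

1. for each $\omega$, $M$ copies of $\langle(0,\omega),(0,\omega)\rangle$ marked 0 and $M$ copies of $\langle(T,\omega),(T,\omega)\rangle$ marked 1;
2. for each $\omega$ and $t\ge1$, $M$ copies of a free test containing $m-k$ copies of the *parent* $(t-1,\omega)$ and the $k$ *children* $(t,\omega^{t,S_j})$;
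3. on each line, $k$ free tests $\langle p,p'\rangle$ for each edge $pp'$ of $G$.

Add the anchors of Lemma 4. Since $q\le(mr)^{O(1)}$, all loads are at most $C(mr)^c$. For fixed $m$ and $r$ the data set has polynomial size.

*A cheap solution.* Call a row *full* if $s^*$ equals 1 on all its entries. Give $(t,\omega)$ the value 1 exactly when $t=T$ or one of the first $t$ rows of $\omega$ is full. The first group and the anchors cost nothing.

For uniform $\omega$, the rows are full independently with probability $2^{-d}$. A test in the second group costs nothing if its parent is 1, since its children are then 1 too. At level $t$ the parent is 0 with probability $(1-2^{-d})^{t-1}$. Exactly one set $S$ makes row $t$ of $\omega^{t,S}$ full. So if the parent is 0 and $t<T$, one child is 1 with probability $k2^{-d}$, and otherwise none is. The second group therefore costs at most $M|\Omega|$ times

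$$\sum_{t=1}^{T-1}(1-2^{-d})^{t-1}k2^{-d}\,\ell(1/m)+(1-2^{-d})^{T-1}\le k\,\ell(1/m)+\frac1{2r}.$$

On each line the assignment is constant or equal to $s^*$. So the third group costs at most $kdTM|\Omega|/q=M|\Omega|/(2r)$. The optimal cost is at most

$$M|\Omega|\,\big[k\,\ell(1/m)+1/r\big]. \tag{8}$$

*An arbitrary solution.* Decode it to $s$, and write $s_L$ for the restriction to a line $L$. Call $\omega$ *good* if $s(t,\omega^{t,S_j})=s(t,\omega)$ for all $t\ge1$ and all $j$.

Fix $t$ and $j$, and pass from $\omega$ to $\omega^{t,S_j}$ one entry at a time. Each intermediate matrix is the image of $\omega$ under a bijection of $\Omega$. So the number of $\omega$ for which $s$ changes at the step for entry $(t,i)$ is the sum of $\mathrm{split}(s_L)$ over the lines varying that entry. Summing over steps, $t$ and $j$, at most $k\sum_L\mathrm{split}(s_L)$ matrices are not good.

Let $\omega$ be good. If $s(0,\omega)=1$ or $s(T,\omega)=0$, then $M$ of its tests in the first group are violated. Otherwise $s(t-1,\omega)\ne s(t,\omega)$ for some $t$. All $k$ children then differ from the parent, and $M$ of its tests in the second group are violated. The third group has $k\sum_L\mathrm{cut}(s_L)$ violated tests. The total number of violations is at least

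$$M|\Omega|-k\sum_L\big[M\,\mathrm{split}(s_L)-\mathrm{cut}(s_L)\big].$$

If no $s_L$ satisfies (5), this is at least $M|\Omega|(1-kdT/q)\ge M|\Omega|(1-\frac1r)$. By Lemma 4 and (8), an algorithm with a smaller ratio than claimed would solve $\mathrm{SPLIT}(q)$ on some line, and all lines can be checked in polynomial time. ∎

## 5 Specific Bregman Distances

### 5.1 Regular Distances and the KL-Divergence

**Theorem 7** *For regular $\psi$ there is a constant $c_\psi$ such that*

$$\rho_\psi(m,\Delta)=\Theta\big(A(m)+B(\Delta)\big)\qquad\text{whenever }\Delta\ge m^{c_\psi},$$

*with implied constants depending only on $\psi$. If $B$ is unbounded and $m$ is fixed and even, then $\rho_\psi(m,\Delta)=(\frac12+o(1))B(\Delta)$ as $\Delta\to\infty$. In particular, for Abney's objective and such $m$,*

$$\rho_{t\log t}(m,\Delta)=(\tfrac12+o(1))\log_2\Delta.$$

**Proof** Theorem 2 gives the upper bounds.

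Apply Lemma 6 with $\gamma=\frac12$ and $r=\lceil2A(m)\rceil\le m^{O(1)}$. Since $k\ell(1/m)\le1/A(m)$, it gives $\rho_\psi\ge\ell(\frac13)A(m)/6$.

Next apply Lemma 5 with $r=\lceil B(\Delta)\rceil$ and $N=\lceil\Delta^{1-\delta}\rceil$. By (3), $r=O(\log\Delta)$ and $\min\{r,B(N)\}\ge(1-\delta)B(\Delta)$. For $\delta=\frac12$ the condition on $\Delta$ holds when $c_\psi$ is large. The denominator is at most $2\ell(\frac23)+1$, so $\rho_\psi=\Omega(B(\Delta))$.

For fixed even $m$ and any fixed $\delta$, the condition holds for all large $\Delta$. The denominator is then $2+1/r$, and $r\to\infty$ if $B$ is unbounded. Letting $\delta\to0$ gives the constant $\frac12$. ∎

### 5.2 The Squared Distance

For $\psi=t^2$, the inequality $\sum_fa_f^2\le(\sum_fa_f)^2$ for $a_f\ge0$ complements Lemma 1 of (Haffari and Sarkar 2007):

$$l_{t^2}\le\tfrac1mK_{t^2}\le m\,l_{t^2}. \tag{9}$$

The next theorem shows that no efficient algorithm improves on the factor $m$ by much more than 2. Among tractable upper-bounds of the same form, it cannot be improved at all.

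**Theorem 8** *Fix $m\ge2$ and $\psi=t^2$.*

*(a) As $\Delta\to\infty$, we have $\lfloor m/2\rfloor-o(1)\le\rho_{t^2}(m,\Delta)\le m$.*

*(b) Let $g(y;\theta_1,\dots,\theta_m)$ be continuous and symmetric in the scores, and write $\bar\theta$ for their mean. Suppose that $\ell(|y-\bar\theta|)\le g\le\beta\,\ell(|y-\bar\theta|)$ for some $\beta<m$. Then minimizing $\sum_xg(y_x;(\theta_f)_{f\in F_x})$, with $\Delta$ unrestricted, is NP-hard.*

**Proof** (a) The lower bound is Lemma 6 with $\gamma\to0$ and $r\to\infty$. For the upper bound, fix a labeling in which $f$ occurs in $n_{fj}$ instances of label $j$. By (1), $\min_\theta K_{t^2}=\sum_f4n_{f0}n_{f1}/(n_{f0}+n_{f1})$. This is a cut function of a weighted graph on $X$, so one minimum cut minimizes it, as in (Blum and Chawla 2001). Now use (9).

(b) Measure the costs of tests with $g$. Let $g_i$ be its value at label 0 with $i$ scores equal to 1 and the rest 0. Then $g_0=0$ and $mg_1\le4\beta/m<4\le g_m$. The sequence is therefore not concave, and $u=g_{i+2}-2g_{i+1}+g_i>0$ for some $i$. We adapt the usual Max-Cut gadget for non-submodular costs (Adriaens et al. 2024).

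Given a graph, take its vertices and two more nodes $\top,\bot$. For each edge $vv'$ create $R$ tests marked 0, each containing $v$, $v'$, $i$ copies of $\top$ and $m-i-2$ copies of $\bot$. For each endpoint $v$ of the edge, add $R_0$ tests $\langle v,v\rangle$ marked 0 and $R_1$ marked 1. Under a Boolean assignment with $s(\top)=1$ and $s(\bot)=0$, the tests of the edge cost

$$\text{const}+\tfrac12Ru\,\mathbf 1[s(v)=s(v')]+\zeta\,\big(s(v)+s(v')\big),$$

where $\zeta=R(g_{i+1}-g_i+u/2)+R_0g_m-R_1g(1;0,\dots,0)$. Both $g_m$ and $g(1;0,\dots,0)$ lie in $[4,4m]$, so for any $R$ we can choose $R_0,R_1$ with $|\zeta|\le4m$.

For each edge also add $W$ anchors of each endpoint, $W$ tests $\langle\top,\top\rangle$ marked 1, and $W$ tests $\langle\bot,\bot\rangle$ marked 0. Given any solution, decode the vertices and set $s(\top)=1$, $s(\bot)=0$. If every score in an edge's four blocks is within a small constant $\eta$ of its value under $s$, then by continuity the edge costs at least its Boolean cost minus 1. Otherwise its added tests cost at least $W\ell(\eta/m)$, which exceeds the Boolean cost for a large constant $W$.

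So the minimum cost per edge is within $8m+1$ of $\text{const}+\frac12Ru\mu$, where $\mu$ is the least fraction of monochromatic edges in a 2-coloring. Estimating $\mu$ within some positive additive constant is NP-hard (Håstad 2001). Taking $R$ to be a large constant completes the reduction. ∎

### 5.3 The Best Bregman Distance

The squared distance has bounded $B$, and the KL-divergence has bounded $A$. Identity (2) prevents any distance from having both. Define

$$\rho_\psi(D)=\max_{2\le m\le D}\rho_\psi(m,D),$$

the ratio for instance-feature graphs of maximum degree $D$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$ be the Gaussian isoperimetric function (Bobkov 1997). Put $\psi_G=-\sqrt{\pi/2}\,I$. The resulting loss is the proper loss whose canonical link is the probit.

**Theorem 9** *There is an absolute constant $c_1>0$ such that every $\psi$, regular or not, satisfies*

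$$\rho_\psi(D)\ge c_1\sqrt{\ln D}\qquad\text{for all }D\ge D_0(\psi).$$

*Moreover, $\rho_{\psi_G}(D)=O(\sqrt{\ln D})$.*

**Proof** Put $R=\sqrt{\ln D}$ and $r=\lceil\ln D\rceil$, and let $N$ be the largest even integer not exceeding $D^{1/(2c)}$. For large $D$ and $\Delta=D$, Lemma 6 applies with $\gamma=\frac12$ to every $m\le N$, and Lemma 5 applies to $m=2$. There are two cases.

1) Some even $m\le N$ has $A(m)\ge R$. Then $k\ell(1/m)\le1/R$, and Lemma 6 gives

$$\rho_\psi(m,D)\ge\frac14\cdot\frac1{1/R+1/r}\ge\frac R8.$$

2) Every even $m\le N$ has $A(m)<R$. For real $n\in[2,N]$, the least even $m\ge n$ is at most $\min\{N,2n\}$. Hence $\ell(1/n)\ge\ell(1/m)>2/(mR)\ge1/(nR)$. Integrating (2), for large $D$,

$$B(N)\ge\frac{\ln(N/2)}{R}\ge\frac{R}{3c}.$$

Lemma 5, where now $\kappa\ge\frac12$, gives $\rho_\psi(2,D)\ge R/(36c)$.

This proves the lower bound.

For $\psi_G$ we have $h=\sqrt{2\pi}\,I$, which is correctly normalized. From $I'=-\Phi^{-1}$ we get $I''=-1/I$. So $\psi_G$ is strictly convex and

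$$\ell'(a)=-ah''(a)=\frac{2\pi a}{h(a)}.$$

This is strictly increasing because $h$ is strictly concave and $h(0)=0$. Since $h$ increases on $[0,\frac12]$, for $a\le\frac14$ we have $\ell'(2a)\le2\ell'(a)$ and hence $\ell(2a)\le4\ell(a)$. Thus $\psi_G$ is regular. The same monotonicity gives $\ell(a)\ge\pi a^2/h(a)$ for $a\le\frac12$, which means $A(n)\le\frac2\pi B(n)$ for $n\ge2$.

Finally, let $\xi$ be standard normal and let $\mathcal E$ be its upper tail event of probability $1/n$. Then $nI(1/n)=\mathbb E[\xi\mid\mathcal E]$; call this number $\nu$. Jensen's inequality gives

$$e^{\nu^2}\le\mathbb E[e^{\nu\xi}\mid\mathcal E]\le ne^{\nu^2/2},$$

so $\nu\le\sqrt{2\ln n}$ and $B(n)\le2\sqrt{\pi\ln n}$. Theorem 2 now gives $\rho_{\psi_G}(D)=O(\sqrt{\ln D})$. ∎

## 6 Conclusion

We determined how well the cross-entropy objectives of bootstrapping can be minimized in the worst case. For regular distances and sufficiently frequent features the ratio is $\Theta(A(m)+B(\Delta))$. It follows that the upper-bound of (Haffari and Sarkar 2007), when minimized globally, is essentially optimal for the squared distance. For Abney's objective with even $m$ the threshold is asymptotically $\frac12\log_2\Delta$. Changing the Bregman distance lowers the ratio to order $\sqrt{\log D}$ and no further.

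The lower bound for Abney's objective holds for any number of labels, since merging all labels other than 0 cannot increase the logarithmic loss. We have not treated more labels for general $\psi$, or the max and product prediction rules of DL-0 and DL-2. The exact constant in Theorem 8(a) also remains open.

## Appendix A. Hardness of SPLIT

We use the following theorem of (Khot et al. 2007), which rests on (Mossel et al. 2010). Under the Unique Games Conjecture, for every $-1<\varrho<0$ and $\eta>0$, it is NP-hard to distinguish weighted graphs with a cut of relative weight at least $(1-\varrho)/2$ from those whose cuts all have relative weight at most $\arccos(\varrho)/\pi+\eta$.

Lemma 3 is a bounded-degree form of separator hardness in the spirit of (Chawla et al. 2006). Its proof combines the zig-zag product (Reingold et al. 2002) with the recursive partial coloring used by (Agarwal et al. 2005, Trevisan 2012).

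**Proof of Lemma 3** Let $\epsilon=q^{-30}$, and let $\mu$ be the least fraction of monochromatic edges in a 2-coloring of a multigraph. Since $\arccos(1-2\epsilon)/\pi\ge\frac2\pi\sqrt\epsilon$, it is NP-hard to distinguish $\mu\le\epsilon$ from $\mu\ge\frac12\sqrt\epsilon$. The slack between $\frac2\pi$ and $\frac12$ absorbs deleting loops and rounding weights to multiplicities.

*Bounding the degree.* Take the half-edges as new vertices, and call those at one old vertex a cloud. Let $P$ be the matrix that averages within clouds, and let $S$ exchange the two halves of each edge.

Constant-degree expanders of every size are constructible in polynomial time (see Dinur 2007). Adding loops and taking powers gives a $d$-regular multigraph on each cloud, with $2/\epsilon\le d\le\epsilon^{-O(1)}$, such that the combined normalized adjacency matrix $Y$ satisfies $\|Y-P\|\le\epsilon$.

Let $(V,E)$ be the $d^2$-regular multigraph with normalized adjacency matrix $YSY$. A coloring $\sigma\in\{\pm1\}^V$ has monochromatic fraction $\frac12(1+\sigma^{\top}YSY\sigma/|V|)$. A coloring that is constant on clouds keeps its old fraction. For any $\sigma$, replacing $Y$ by $P$ changes the expression by at most $\epsilon$. The result is the expected monochromatic fraction in the old graph when each vertex independently copies a random member of its cloud. So on $(V,E)$ it is NP-hard to distinguish $\mu\le\epsilon$ from $\mu\ge\frac14\sqrt\epsilon$.

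*Coloring in rounds.* Suppose $\mathrm{SPLIT}(q)$ has a polynomial-time algorithm, and suppose $\mu\le\epsilon$. Let $V'$ be the set of uncolored vertices, initially $V$. While $|V'|>\epsilon|V|$, form the following input. Let $U=V'\times\{0,1\}$, pairing $(v,0)$ with $(v,1)$. Lift each edge $vv'$ inside $V'$ to the two edges $\{(v,b),(v',1-b)\}$, $b\in\{0,1\}$. Set

$$M=\lceil q\epsilon|E|/|V'|\rceil\le2q\epsilon|E|/|V'|\le qd^2,$$

where the first inequality uses $\epsilon|E|\ge|V|$. Both $M$ and the degrees are $q^{O(1)}$.

An optimal coloring $\chi:V\to\{0,1\}$ gives $s^*(v,b)=\chi(v)\oplus b$. This splits every pair and has $\mathrm{cut}(s^*)\le2\epsilon|E|\le M|U|/q$, so the promise holds.

By (5), the returned $s$ splits more than a fraction $1/q$ of the pairs and has $\mathrm{cut}(s)<M|U|\le4q\epsilon|E|$. Color each split vertex $v$ with $s(v,0)$. Suppose an edge inside $V'$ touches a split vertex and neither of its lifts is cut. Then its other end is also split and receives the opposite color. So among the edges that first receive a colored end in this round, at most $4q\epsilon|E|$ can end up monochromatic.

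There are at most $q\ln(1/\epsilon)+1$ rounds. The vertices left at the end span at most $\epsilon|E|$ edges and are colored arbitrarily. The monochromatic fraction is at most

$$\epsilon\big[1+4q(30q\ln q+1)\big]\le125q^3\epsilon<\tfrac14\sqrt\epsilon.$$

When $\mu\ge\frac14\sqrt\epsilon$, no such coloring exists. Running the procedure with a time limit and checking its output would therefore decide an NP-hard problem in polynomial time. ∎

## References

S. Abney (2004). Understanding the Yarowsky algorithm. *Computational Linguistics* 30(3).

F. Adriaens, V. Bengali, I. Kumpulainen, N. Tatti and N. Veldt (2024). Improved hardness and approximations for cardinality-based minimum s-t cuts problems in hypergraphs. arXiv:2409.07201.

A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev (2005). $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. *STOC*.

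A. Blum and S. Chawla (2001). Learning from labeled and unlabeled data using graph mincuts. *ICML*.

S. Bobkov (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25.

A. Buja, W. Stuetzle and Y. Shen (2005). Loss functions for binary class probability estimation and classification. Manuscript.

S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani and D. Sivakumar (2006). On the hardness of approximating multicut and sparsest-cut. *Computational Complexity* 15.

I. Dinur (2007). The PCP theorem by gap amplification. *Journal of the ACM* 54.

A. Ene, J. Vondrák and Y. Wu (2013). Local distribution and the symmetry gap. *SODA*.

G. Haffari and A. Sarkar (2007). Analysis of semi-supervised learning with the Yarowsky algorithm. *UAI*. arXiv:1206.5240.

J. Håstad (2001). Some optimal inapproximability results. *Journal of the ACM* 48.

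S. Khot (2002). On the power of unique 2-prover 1-round games. *STOC*.

S. Khot, G. Kindler, E. Mossel and R. O'Donnell (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37.

E. Mossel, R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences. *Annals of Mathematics* 171.

OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

O. Reingold, S. Vadhan and A. Wigderson (2002). Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Annals of Mathematics* 155.

L. Trevisan (2012). Max Cut and the smallest eigenvalue. *SIAM Journal on Computing* 41.

N. Veldt, A. Benson and J. Kleinberg (2022). Hypergraph cuts with general splitting functions. *SIAM Review* 64.

M. Whitney and A. Sarkar (2012). Bootstrapping via graph propagation. *ACL*.

D. Yarowsky (1995). Unsupervised word sense disambiguation rivaling supervised methods. *ACL*.
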